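\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\lin}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
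\numberwithin{equation}{section}

\title[Zeros of polynomials in free random variables]{A corona theorem and the zeros of polynomials in free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Free probability, reduced free product, corona theorem, pure state, conditional expectation, linearization}
\subjclass[2020]{Primary: 46L54. Secondary: 46L30, 22D10, 16S10.}

\begin{document}

\begin{abstract}
Let $\cA$ be the C$^*$-algebra generated by free normal random variables
$a_1,\dots,a_n$ without atoms. We prove a corona theorem: non-commutative
polynomials without a common right factor generate the unit left ideal of $\cA$.
We then show that the zeros of a nonzero polynomial $P$, i.e., the pure states
of $\cA$ vanishing on $P(a)^*P(a)$, belong to finitely many irreducible
representations. If moreover $(a_i-\lambda)^{-1}$ is not square integrable for
any $\lambda$ in the spectrum of $a_i$, as for semicircular variables and Haar
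unitaries, then a product of $k$ irreducible polynomials has at most $k$ zeros.
For free groups this proves two conjectures of Paschke. For selfadjoint variables
with this property and a noncomposite selfadjoint $P$, the condition $P(a)=x$
singles out one state at all but finitely many points $x$ of the spectrum. This
state computes the conditional expectation given $P(a)$ and governs every
eigenvector of every strongly convergent matrix model at that point. Finally, the
corona theorem implies that a rational function of free variables without atoms
is bounded if and only if its minimal linearization is invertible.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Outline}
Since its beginnings in Voiculescu's work on reduced free products \cite{Voi},
free probability has suggested that free random variables satisfy no
accidental relations. Two classical theorems about the free group $\F_n$ make this
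precise. According to Kesten \cite{Kes}, two free generators have no common almost
invariant vectors in $\ell^2(\F_n)$. According to Linnell \cite{Lin93}, a nonzero
element of the group algebra has no kernel in $\ell^2(\F_n)$. The second theorem
has been extended to polynomials and rational functions in free variables without
atoms \cite{SS,MSW,MSY}. These extensions concern exact solutions of an equation
$P(a)\xi=0$ in $L^2$. Spectra, eigenvectors of large matrices and conditioning on
events of probability zero involve \emph{approximate} solutions, or equivalently,
exact solutions in other representations of the C$^*$-algebra. These are the subject
of the present paper.

Our starting point is the free integral calculus of Lehner and Szpojankowski
\cite{LS}, which computes conditional expectations of resolvents from a
linearization. It rests on the fact that a Boolean cumulant of free variables
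vanishes when its first and last arguments come from different algebras, or in
geometric terms, that a free product falls apart when its root is removed
\cite[Theorem~1.1 and Section~3.1]{LS}. We carry this cut over to arbitrary
representations, where the root is absent, and find that a solution of a
linearized equation can take its place.

\begin{assumption}\label{ass}
Throughout, $a_1,\dots,a_n$ are $*$-free normal elements of a von Neumann algebra
with a faithful normal tracial state $\varphi$, and their distributions
$\mu_1,\dots,\mu_n$ have no atoms. They generate the unital C$^*$-algebra $\cA$. A
\emph{polynomial} is an element of $\cR=\C\langle X_1,\dots,X_n\rangle$. If the $a_i$
are unitary, then we also admit the choice
$\cR=\C\F_n=\C\langle X_1^{\pm1},\dots,X_n^{\pm1}\rangle$.
\end{assumption}

\begin{theorem}[Corona theorem]\label{thm:corona}
Under Assumption~\ref{ass} the following hold.
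\begin{enumerate}[(i)]
\item For every state $\omega$ of $\cA$ the left ideal
$\Ann(\omega)=\{P\in\cR:\omega(P(a)^*P(a))=0\}$ is principal.
\item If the only common right factors of $P_1,\dots,P_k\in\cR$ are units, then there
are $b_1,\dots,b_k\in\cA$ such that
\[
 b_1P_1(a)+\dots+b_kP_k(a)=1 .
\]
\end{enumerate}
\end{theorem}

The non-amenability of $\F_2$ is the case $P_1=1-X_1$, $P_2=1-X_2$. For $n\geq2$ the ring
$\cR$ has left ideals of every rank, and in general the $b_j$ cannot be chosen in
$\cR$. We call a generator of $\Ann(\omega)$ the \emph{minimal polynomial} of $\omega$.

A \emph{zero} of $P$ is a pure state $\omega$ with $P\in\Ann(\omega)$. For $n=1$ this is
a root of $P$ in the spectrum of $a_1$. In general $P$ has a zero if and only if
$P(a)$ is not invertible. A nonzero nonunit of $\cR$ is \emph{irreducible} if it is
not a product of two nonunits. We say that the variables have \emph{Property $(D)$} if
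\[
 \int\frac{d\mu_i(t)}{|t-\lambda|^2}=\infty
 \qquad\text{for all $i$ and all $\lambda\in\spec a_i$.}
\]
This holds for Haar unitaries and for semicircular, arcsine and uniform variables.

\begin{theorem}[Zeros of a polynomial]\label{thm:zeros}
Under Assumption~\ref{ass} let $P\in\cR$ be nonzero.
\begin{enumerate}[(i)]
\item We have $\sum_\pi\dim\ker\pi(P(a))<\infty$, where $\pi$ runs over the equivalence
classes of irreducible representations of $\cA$.
\end{enumerate}
If in addition Property $(D)$ holds, then:
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item A zero of $P$ is determined by its minimal polynomial.
\item $P$ has finitely many zeros and their GNS representations are pairwise
inequivalent. If $P$ is a product of $k$ irreducible polynomials, then it has at most
$k$ zeros.
\end{enumerate}
\end{theorem}

Thus a polynomial of degree $d$ in free semicircular variables has at most $d$
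zeros, whatever the number of variables. Property $(D)$ cannot be omitted from (ii)
or from the bound in (iii), see Section~\ref{ssec:thin}.

Paschke conjectured that a nonzero element of $\C\F_n$ lies in the left kernel of
only finitely many pure states of $C^*_r(\F_n)$ \cite{Pas1}. He also conjectured that
a given linear combination of the generators has a given eigenvalue in only one
irreducible representation of $C_r^*(\F_n)$ \cite{Pas2}. He constructed such
representations and treated polynomials in a single generator. Since polynomials of
degree one are irreducible in the free algebra, Theorem~\ref{thm:zeros}~(iii) applied
to Haar unitaries proves both conjectures. We know of no earlier proof.

The proofs proceed in three steps.
\begin{enumerate}[(i)]
\item Linearize, so that each equation involves a single variable.
\item Bound the number of equations involving $a_i$ by the mass which the solution
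carries on the $i$-th branch of the free product, and add up.
\item Analyze the case of equality, in which the solution obeys a recurrence with
finitely many parameters.
\end{enumerate}
Several ingredients have precedents. Projections onto the branches are familiar from
Pimsner and Voiculescu \cite{PV}, and Linnell \cite{Lin93} computes ranks from the
same cut in the regular representation. For free groups, the recurrence in step (iii)
is of the kind which defines the multiplicative functions of Kuhn and Steger
\cite{KS}. They construct representations from such recurrences, whereas we
show that every solution satisfies one.

The second part of this introduction states the applications.
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rank} contains the rank
inequality and the proof of Theorem~\ref{thm:corona}. The case of equality is
studied in Section~\ref{sec:tight} and leads to Theorem~\ref{thm:zeros} in
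Section~\ref{sec:zeros}. The applications are proved in Section~\ref{sec:appl} and
illustrated in Section~\ref{sec:ex}. Two algebraic lemmas are deferred to
Appendix~\ref{app}.

\subsection{Conditioning on general polynomials}
The calculus of \cite{LS} conditions a function of $P(a)$ on some of the variables.
The opposite problem, conditioning on $P(a)$, is known as free denoising
\cite{FNS,CLS}. Classically, many probability measures live on a level set
$\{P=x\}$, and the conditional distribution is only one of them. For free variables
there is usually no other.

A nonconstant polynomial $P$ in the free algebra is \emph{noncomposite} if it is not of the form
$q(Q)$ with $q\in\C[t]$ of degree at least two. By Vol\v{c}i\v{c}'s free Bertini
theorem \cite{Vol}, the set $\mathcal C(P)$ of all $x\in\C$ such that $P-x$ is reducible is
then finite.

\begin{theorem}[Conditioning on a value]\label{thm:cond}
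Let $a_1,\dots,a_n$ be selfadjoint, free, without atoms and with Property $(D)$. Let
$P\in\C\langle X_1,\dots,X_n\rangle$ be selfadjoint and noncomposite, and put $p=P(a)$.
For every $x\in\spec p\setminus\mathcal C(P)$ there is exactly one state $\varphi_x$ of
$\cA$ with $\varphi_x((p-x)^2)=0$. These states are pure and pairwise inequivalent, and
they have the following properties.
\begin{enumerate}[(i)]
\item For $b\in\cA$ the function $h_b(x)=\varphi_x(b)$ is continuous on
$\spec p\setminus\mathcal C(P)$, and the conditional expectation of $b$ onto $W^*(p)$ is
$\E_p[b]=h_b(p)$.
\item Let $A^{(k)}$ be $n$-tuples of Hermitian matrices with
$\limsup_k\|Q(A^{(k)})\|\le\|Q(a)\|$ for all polynomials $Q$. If
$x\in\spec p\setminus\mathcal C(P)$ and $\psi_k$ are unit vectors with
$\|(P(A^{(k)})-x)\psi_k\|\to0$, then
\[
 \langle Q(A^{(k)})\psi_k,\psi_k\rangle\to\varphi_x(Q(a))
 \qquad\text{for every polynomial $Q$.}
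\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item[]
\item Part (ii) is a form of quantum unique ergodicity for polynomial observables. It
holds for \emph{every} sequence of eigenvectors with eigenvalues tending to $x$, and
the only input is strong convergence, as established for instance in \cite{HT,CM,BC}.
Statements which average over eigenvectors are known for graphs \cite{ALM,BLS} and,
with quantitative errors, for polynomials in Wigner matrices \cite{GHW}. The
observables in the graph case are different from ours. In \cite{GHW} the
irreducibility of $P-x$ is also obtained from \cite{Vol}.
\item By (i), $\varphi=\int\varphi_x\,d\mu_p(x)$ is a decomposition of the trace into
inequivalent pure states, where $\mu_p$ is the distribution of $p$. For nearest
neighbour operators on trees such decompositions are the subject of \cite{FTS}.
\end{enumerate}
\end{remark}

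When rational functions are integrated in \cite[Section~7.5]{LS}, the linearization
has to be invertible. The corona theorem shows that this is no more than asking the
function itself to be bounded. Property $(D)$ is not needed here.

\begin{theorem}[Rational functions]\label{thm:rat}
Under Assumption~\ref{ass} let $L=C_0+C_1X_1+\dots+C_nX_n$ be an $m\times m$ pencil such
that $L(a)$ is invertible over the algebra of affiliated operators. Let $u,v\in\C^m$ and
$r=u^tL(a)^{-1}v$. Assume that the linearization is minimal, i.e., the entries of
$u^tL(a)^{-1}$ are linearly independent and so are those of $L(a)^{-1}v$. Then
\[
 L(a)^{-1}=\alpha+\beta\,r\,\gamma
\]
for some matrices $\alpha,\beta,\gamma$ over $\cA$. In particular, $r$ is bounded if and
only if $L(a)$ is invertible in $M_m(\cA)$.
\end{theorem}

For selfadjoint variables every nonzero element of the free field has such a
linearization \cite{CR,MSY}. For Haar unitaries and semicircular variables,
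boundedness and rationality are related by the criteria in \cite{DR,Lin00,Miy}. See
\cite{Yin} for criteria for affiliated operators.

\section{Preliminaries}\label{sec:prelim}

\subsection{Representations and Gram matrices}
We write $\cA_i=C^*(1,a_i)=C(\spec a_i)$ and denote integration against $\mu_i$ by
$\varphi$ as well, entrywise in the case of matrices. A \emph{reduced word} is a product
$b_1\dotsm b_k$ of centered elements $b_s\in\cA_{i_s}$ with $i_s\ne i_{s+1}$. The reduced
words and $1$ span a dense $*$-subalgebra $\cA^0$ of $\cA$. Representations are unital
and are usually dropped from the notation. In particular $P\xi$ stands for
$\pi(P(a))\xi$.

\begin{notation}
For a Hilbert space $H$, the elements of $H^N=\C^N\otimes H$ are regarded as columns.
Their Gram matrix is $[\xi,\eta]=(\langle\xi_k,\eta_l\rangle)_{k,l}$, so that
$[W\xi,W'\eta]=W[\xi,\eta]W'^*$ for scalar matrices $W,W'$. A column is called
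\emph{independent} or \emph{orthonormal} if its components are. For $\xi\in H^N$ and
$\eta\in H'^N$ we form $\xi\oplus\eta\in(H\oplus H')^N$ componentwise. Gram matrices are
additive under this operation.
\end{notation}

\subsection{Main idea --- branches without a root}
Let $e_i$ be the projection of $L^2(\cA,\varphi)$ onto the closed span of the reduced
words whose first letter lies in $\cA_i$, and let $e_i^\perp=1-e_i$. Freeness gives
\begin{equation}\label{eq:cut}
 e_ie_j=0\quad(i\ne j),\qquad\qquad
 e_i^\perp b\,e_i^\perp=\varphi(b)\,e_i^\perp\quad(b\in\cA_i).
\end{equation}
Let $\cT$ be the C$^*$-algebra generated by $\cA$ and $e_1,\dots,e_n$. Every
representation of a C$^*$-subalgebra is contained in the restriction of a representation
of the larger algebra \cite[2.10.2]{Dix}. Therefore we may and will assume that all
vectors live in representation spaces $H$ of $\cT$.

By \eqref{eq:cut} the map $b\otimes\vartheta\mapsto b\vartheta$ extends to an isometry
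\begin{equation}\label{eq:iso}
 L^2(\mu_i)\otimes e_i^\perp H\to H,\quad h\otimes\vartheta\mapsto h\vartheta,
 \qquad\text{and}\qquad e_i^\perp h\vartheta=\varphi(h)\vartheta .
\end{equation}
In particular $h\vartheta\in e_iH$ if $h$ is centered. The range of \eqref{eq:iso} reduces
$\cA_i$, and it contains no eigenvector of $a_i$ because $\mu_i$ has no atoms. Hence the
eigenspaces $H_{i,\lambda}=\ker(a_i-\lambda)$ satisfy
\begin{equation}\label{eq:eig}
 H_{i,\lambda}\perp L^2(\mu_i)\,e_i^\perp H,\qquad H_{i,\lambda}\subseteq e_iH .
\end{equation}

\subsection{Relations in one variable}\label{ssec:rel}
For $\xi\in H^N$ consider the module of rows
\[
 I_i=I_i(\xi)=\{g\in\C[X_i]^N: g\xi=0\},
\]
and let $m_i=m_i(\xi)$ be its rank. Let $\hat I_i$ be the module of all rows of which
some multiple by a nonzero element of $\C[X_i]$ lies in $I_i$, and put
\[
 K_i(t)=\{v\in\C^N:g(t)v=0\text{ for all }g\in\hat I_i\},\qquad t\in\C .
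\]
The Smith normal form yields the following facts. The quotient $\hat I_i/I_i$ is finite
dimensional. For every $t$ the space $K_i(t)$ has dimension $N-m_i$, and it is spanned by
the values at $t$ of fixed polynomial columns. The scalar rows vanishing on $K_i(t)$ are
precisely the values $g(t)$, $g\in\hat I_i$. Finally, for all but finitely many $t$, and
thus $\mu_i$-almost everywhere, $\hat I_i$ may be replaced by $I_i$ in the definition of
$K_i(t)$.

\begin{notation}
With $\xi$ we associate the matrices
\[
 G=[\xi,\xi],\qquad G_i=[e_i\xi,e_i\xi],\qquad B_i=[e_i^\perp\xi,e_i^\perp\xi]=G-G_i .
\]
Note that $\sum_iG_i\le G$. Project the components of $\xi$ orthogonally onto the closed
subspace $L^2(\mu_i)\lin\{e_i^\perp\xi_1,\dots,e_i^\perp\xi_N\}$. This gives a decomposition
\[
 \xi=Y_i\,e_i^\perp\xi+\rho_i,\qquad Y_i\in M_N(L^2(\mu_i)).
\]
The matrix $Y_i$ is uniquely determined on $\ran B_i$, and we let it vanish on $\ker B_i$.
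\end{notation}

Computing $[\xi,e_i^\perp\xi]$ and $[\xi,\xi]$ with \eqref{eq:iso} we find
\begin{equation}\label{eq:moments}
 \varphi(Y_i)B_i=B_i,\qquad \varphi(Y_iB_iY_i^*)+[\rho_i,\rho_i]=G .
\end{equation}
The projection commutes with $\cA_i$, so both summands are annihilated by $I_i$. Thus
\begin{equation}\label{eq:range}
 \ran Y_i(t)\subseteq K_i(t)\quad\text{a.e.},\qquad\qquad I_i\,\rho_i=0 .
\end{equation}

\section{The rank inequality and the corona theorem}\label{sec:rank}

\subsection{Counting relations}
The following inequality is the source of all our results.

\begin{proposition}[Rank inequality]\label{prop:rank}
Let $\xi\in H^N$ be orthonormal. Then $m_i\le\Tr G_i$ for every $i$. If equality holds,
then $\rho_i\in\ker B_i\otimes H$, and
\[
 \Pi_i(t)=B_i^{1/2}Y_i(t)B_i^{1/2}
\]
is almost everywhere an orthogonal projection of rank $N-m_i$.
\end{proposition}

\begin{proof}
Put $D_i=[\rho_i,\rho_i]$. Since $G=1$, \eqref{eq:moments} and \eqref{eq:range} give
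\[
 \varphi(\Pi_i)=B_i,\qquad
 \varphi(\Pi_i\Pi_i^*)=B_i-B_i^{1/2}D_iB_i^{1/2},\qquad
 \rank\Pi_i(t)\le N-m_i\quad\text{a.e.}
\]
Let $E_i(t)$ be the orthogonal projection onto the range of $\Pi_i(t)$. Then
$E_i\Pi_i=\Pi_i$, and therefore in the Hilbert--Schmidt norm
\[
 \int\|\Pi_i-E_i\|^2\,d\mu_i=\Tr B_i-\Tr(B_iD_i)-2\Tr B_i+\int\rank\Pi_i\,d\mu_i .
\]
As $\Tr B_i=N-\Tr G_i$, this can be rearranged into
\[
 \Tr G_i-m_i=\int\|\Pi_i-E_i\|^2\,d\mu_i+\Tr(B_iD_i)+\int(N-m_i-\rank\Pi_i)\,d\mu_i .
\]
The three terms on the right are nonnegative, and all assertions follow.
\end{proof}

The ranks $m_i$ do not change when $\xi$ is multiplied by an invertible scalar matrix.
Summing over $i$ we conclude that
\begin{equation}\label{eq:sum}
 m_1(\xi)+\dots+m_n(\xi)\le N\qquad\text{for every independent }\xi\in H^N .
\end{equation}

\begin{definition}
A column $\xi\in H^N$ is \emph{tight} if it is independent and $\sum_im_i(\xi)=N$.
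\end{definition}

\subsection{Linearization by suffixes}
For both choices of $\cR$, every submodule of a free left $\cR$-module is free
\cite{Cohn,Lew}. Since there is a unital homomorphism $\cR\to\C$, the rank of a free module is
well defined and does not exceed the size of any generating set. For $\eta\in H^d$ let
$\Ann(\eta)=\{g\in\cR^d:g\eta=0\}$. We linearize by suffixes as in
\cite[Appendix~B]{LS}.

\begin{lemma}\label{lem:suffix}
Let $\eta\in H^d$ and $g_1,\dots,g_k\in\Ann(\eta)$. Let $\Sigma$ consist of the empty word
and all suffixes of the monomials occurring in $g_1,\dots,g_k$, including these monomials
themselves. Let $\xi\in H^N$ be a basis of
$V=\lin\{w\eta_l:w\in\Sigma,\ 1\le l\le d\}$. Then there is a submodule $J$ with
\[
 g_1,\dots,g_k\in J\subseteq\Ann(\eta),\qquad \rank J\le d-N+\sum_im_i(\xi).
\]
In particular, if $d=1$ and $g_1\neq0$, then $\xi$ is tight.
\end{lemma}

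\begin{proof}
Identify $\cR^N$ with $\cR\otimes V$ by means of $\xi$. The submodule
$I=\sum_i\cR I_i(\xi)$ is free of rank at most $\sum_im_i$. Let $J$ be the kernel of
\[
 \Phi:\cR^d\to(\cR\otimes V)/I,\qquad (Q_1,\dots,Q_d)\mapsto\sum_lQ_l\otimes\eta_l .
\]
The evaluation $\cR\otimes V\to H$ vanishes on $I$, so $J\subseteq\Ann(\eta)$. If
$\vartheta$ and $a_i\vartheta$ both lie in $V$, then
$X_i\otimes\vartheta\equiv1\otimes a_i\vartheta$ modulo $I$, and in the group case also
$X_i^{-1}\otimes a_i\vartheta\equiv1\otimes\vartheta$. Induction on the length of
$w\in\Sigma$ gives $w\otimes\eta_l\equiv1\otimes w\eta_l$. Hence $\Phi$ is onto and
$\Phi(g_j)=1\otimes g_j\eta=0$. By Schanuel's lemma $J\oplus\cR^N\cong I\oplus\cR^d$, which
gives the bound. If $d=1$ and $g_1\ne0$, then $\rank J\ge1$. Thus $\sum_im_i\ge N$, and
equality holds by \eqref{eq:sum}.
\end{proof}

\begin{proposition}\label{prop:ann}
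For every $\eta\in H^d$ the module $\Ann(\eta)$ is free of rank at most $d$.
\end{proposition}

\begin{proof}
The module is free. Suppose that a basis contains distinct elements $g_1,\dots,g_{d+1}$.
By Lemma~\ref{lem:suffix} and \eqref{eq:sum} they lie in a submodule
$J\subseteq\Ann(\eta)$ of rank at most $d$. The coordinate projection of $\Ann(\eta)$ onto
their span maps $J$ onto $\cR^{d+1}$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corona}]
Part (i) is Proposition~\ref{prop:ann} for the GNS vector of $\omega$. For (ii) put
$c=\sum_jP_j(a)^*P_j(a)$. If $c$ is not invertible, then $\omega(c)=0$ for some state
$\omega$. The minimal polynomial of $\omega$ is then a common right factor of the $P_j$,
and it is not a unit. Hence $c$ is invertible and we can take $b_j=c^{-1}P_j(a)^*$.
\end{proof}

\section{Calculus for tight columns}\label{sec:tight}

\subsection{The core of a tight column}
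Let $\xi$ be tight and orthonormal. Then equality holds in Proposition~\ref{prop:rank} for
every $i$, and $\sum_iG_i=1$. Put
\[
 Z_i=\ker B_i=\ker(1-G_i),\qquad Z=Z_1+\dots+Z_n .
\]
The matrix $G_i$ is the identity on $Z_i$ and vanishes on $Z_j$ for $j\ne i$. Consequently
the $Z_i$ are mutually orthogonal, $Z$ reduces all $G_i$, and $Z\cap\ran G_i=Z_i$. Let $S$ be
the orthogonal projection onto $Z^\perp$. We call $\bar\xi=S\xi$ the \emph{core} of $\xi$ and
regard it as an orthonormal column of length $\dim Z^\perp$, possibly empty.

\begin{lemma}\label{lem:structure}
Let $\xi$ be tight and orthonormal.
\begin{enumerate}[(i)]
\item There are finite sets $\Lambda_i\subseteq\spec a_i$ and columns
$\xi_{i,\lambda}\in Z_i\otimes H_{i,\lambda}$ such that
\begin{equation}\label{eq:rec}
 \xi=\sum_je_j\xi,\qquad\qquad
 \xi=Y_i\,e_i^\perp\xi+\sum_{\lambda\in\Lambda_i}\xi_{i,\lambda}\quad(1\le i\le n).
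\end{equation}
\item If Property $(D)$ holds, then $Z_i\cap K_i(\lambda)=0$ for all $\lambda\in\spec a_i$.
\item The core $\bar\xi$ is tight and its matrices $\bar B_i=B_i|_{Z^\perp}$ are invertible.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\rank\Pi_i(t)=\dim K_i(t)$ almost everywhere. Together with \eqref{eq:range} this
shows that for almost all $t$
\begin{equation}\label{eq:transv}
 \ran Y_i(t)=K_i(t),\qquad Z_i\cap K_i(t)=0 .
\end{equation}

(i) The first identity follows from $\sum_jG_j=1$. We know that $\rho_i\in Z_i\otimes H$ and
$I_i\rho_i=0$. Write a basis of $I_i$ as the rows of a polynomial matrix and restrict this
matrix to $Z_i$. By \eqref{eq:transv} the restriction has a nonzero minor $q$ of order
$\dim Z_i$, and Cramer's rule gives $q(a_i)\rho_i=0$. Since $a_i$ is normal, $\rho_i$ is the
sum of its projections onto the finitely many eigenspaces belonging to roots of $q$.

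(ii) For almost all $t$ and all $v\in K_i(t)$ the vector $B_i^{1/2}v$ lies in the range of
$\Pi_i(t)$. Hence $v$ and $Y_i(t)B_iv$ have the same image under $B_i^{1/2}$. Both lie in
$K_i(t)$, so $v=Y_i(t)B_iv$ by \eqref{eq:transv}. Now suppose that $v(t)\in K_i(t)$ is a
polynomial column with $0\ne v(\lambda)\in Z_i$. Then
\[
 |v(t)|\le\|Y_i(t)\|\,|B_iv(t)|\le \mathrm{const}\cdot\|Y_i(t)\|\,|t-\lambda|
 \quad\text{a.e.}
\]
Thus $|t-\lambda|^{-1}\in L^2(\mu_i)$, contrary to $(D)$.

(iii) Invertibility is clear. Let $v\in Z_j$ with $j\ne i$. Then $\varphi(\Pi_i)v=B_iv=v$, and
because the $\Pi_i(t)$ are orthogonal projections, $\Pi_i(t)v=v$ almost everywhere. This
means that $Y_i(t)v-v\in Z_i$. As $Y_i$ and $\Pi_i$ vanish on $Z_i$, both leave $Z$ invariant.
Therefore $\bar Y_i=SY_iS$ equals $SY_i$, and
\[
 \bar\xi=\bar Y_i\,e_i^\perp\bar\xi,\qquad
 \bar B_i^{1/2}\bar Y_i\bar B_i^{1/2}=\Pi_i|_{Z^\perp}.
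\]
The range of $\bar Y_i(t)$ is $SK_i(t)$. It is spanned by polynomial columns, so its dimension
is constant almost everywhere. This dimension is the rank of the projection
$\Pi_i(t)|_{Z^\perp}$, whose mean is $\Tr\bar B_i$. The module $I_i(\bar\xi)$ consists of the
polynomial rows vanishing on $SK_i(t)$ for almost all $t$. Hence
$m_i(\bar\xi)=\dim Z^\perp-\Tr\bar B_i=\Tr(SG_i)$, and these numbers add up to $\dim Z^\perp$.
\end{proof}

After a change of basis we see that \eqref{eq:rec} holds for every tight column, orthonormal
or not, with $\xi_{i,\lambda}\in H_{i,\lambda}^N$.

\begin{remark}\label{rem:inj}
Take $H=L^2(\cA,\varphi)$ and $P\neq0$. By Lemma~\ref{lem:suffix} and \eqref{eq:rec}, every
vector in the kernel of $P(a)$ is orthogonal to $1$. The kernel is a right $\cA$-module, so it
is trivial. This recovers the injectivity of $P(a)$ known from \cite{Lin93,SS}.
\end{remark}

\subsection{Moments}
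On a core all moments factorize. It will be important that this is inherited by direct
summands.

\begin{lemma}\label{lem:core}
Let $\zeta=\xi\oplus\eta$ be tight and orthonormal, and assume that its matrices $B_i$ are
invertible. For $b\in\cA_i$ put $y(b)=\varphi(bY_i)$, where $Y_i$ belongs to $\zeta$. Then
$[\eta,\eta]$ commutes with all $y(b)$, and for every reduced word
\begin{equation}\label{eq:cfree}
 [b_1\dotsm b_k\eta,\eta]=y(b_k)\dotsm y(b_1)\,[\eta,\eta].
\end{equation}
The same holds for $\xi$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:rank} we have $\zeta=Y_ie_i^\perp\zeta$ and
$Y_i=B_i^{-1/2}\Pi_iB_i^{-1/2}$. Thus $Y_i$ is Hermitian and $Y_iB_iY_i^*=Y_i$. Written in the
form
\begin{equation}\label{eq:YBY}
 Y_iB_iY_i^*=Y_iG,
\end{equation}
the last identity is invariant under changes of basis. So it holds for every tight column
with invertible $B_i$. One such column is $\zeta\oplus\eta$, which has the same relations and
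the same matrices $Y_i$ as $\zeta$. Subtracting \eqref{eq:YBY} for $\zeta$ from \eqref{eq:YBY}
for $\zeta\oplus\eta$ we obtain
\begin{equation}\label{eq:YBYeta}
 Y_i\,[e_i^\perp\eta,e_i^\perp\eta]\,Y_i^*=Y_i\,[\eta,\eta].
\end{equation}
The left hand side is Hermitian, so $[\eta,\eta]$ commutes with $Y_i$ and hence with $y(b)$.

Let $H_i^0$ be the space of vectors in the range of $e_i$ which are orthogonal to the
components of $\eta$. For $b\in\cA_i$ the column $b\eta-y(b)\eta$ has its components in $H_i^0$.
Indeed, $\eta=Y_ie_i^\perp\eta$, so this column is annihilated by $e_i^\perp$ according to
\eqref{eq:iso}, and $[b\eta,\eta]=y(b)[\eta,\eta]$ by \eqref{eq:YBYeta}. Next let $b\in\cA_j$ be
centered, $j\ne i$. Then $bH_i^0\subseteq H_j^0$, because $be_iH\subseteq e_jH$ and the
components of $b^*\eta$ lie in $\lin\{\eta_l\}+H_j^0$, which is orthogonal to $H_i^0$. It
follows that
\[
 [b_1\dotsm b_{k-1}(b_k\eta-y(b_k)\eta),\eta]=0,
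\]
and \eqref{eq:cfree} results by induction.
\end{proof}

\begin{remark}
Formula \eqref{eq:cfree} says that $b\mapsto[b\zeta,\zeta]^t$ is a conditionally free product
of matrix valued maps \cite{Boca,BLSp}. The spaces $H_i^0$ are the branches which remain when
the span of the column is removed, just as the root is removed in \cite{LS}.
\end{remark}

Outside the core we only need to know that moments depend linearly and positively on finitely
many Gram matrices.

\begin{lemma}\label{lem:expand}
Fix matrices $Y_i\in M_N(L^2(\mu_i))$, finite sets $\Lambda_i\subseteq\spec a_i$ and a row
$g\in(\cA^0)^N$. There are positive semidefinite matrices $\Gamma_i$ and $\Gamma_{i,\lambda}$
such that
\[
 \|g\xi\|^2=\sum_i\Tr\bigl(\Gamma_i\,[e_i\xi,e_i\xi]\bigr)
 +\sum_i\sum_{\lambda\in\Lambda_i}
 \Tr\bigl(\Gamma_{i,\lambda}\,[\xi_{i,\lambda},\xi_{i,\lambda}]\bigr)
\]
for every column $\xi$, in any representation of $\cT$, which satisfies \eqref{eq:rec} with
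$\xi_{i,\lambda}\in H_{i,\lambda}^N$.
\end{lemma}

\begin{proof}
Applying $e_i$ to \eqref{eq:rec} and using \eqref{eq:iso} and \eqref{eq:eig} we get the
recurrence
\begin{equation}\label{eq:subst}
 e_i\xi=(Y_i-\varphi(Y_i))\sum_{j\ne i}e_j\xi+\sum_\lambda\xi_{i,\lambda}.
\end{equation}
Let $j_1,\dots,j_k,j$ be indices with distinct neighbours and let $h_s\in L^2(\mu_{j_s})$ be
centered. We call $h_1\dotsm h_k\vartheta$ an \emph{open term} of depth $k$ if $\vartheta$ is a
component of $e_j\xi$, and a \emph{closed term} of depth $k$ if $\vartheta$ is a component of
some $\xi_{j,\lambda}$.

Substitution of \eqref{eq:subst} turns an open term of depth $k$ into a linear combination of
open terms of depth $k+1$ and closed terms of depth $k$. Multiplication by $b\in\cA_i$,
followed by centering of the first letter, turns an open term of depth $k\ge1$ into open terms
of depth at least $k-1$. It turns closed terms into closed terms, since
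$b\xi_{i,\lambda}=b(\lambda)\xi_{i,\lambda}$. Now expand $\xi=\sum_je_j\xi$ to a depth exceeding
the lengths of the words in $g$, apply $g$, and expand further. In this way $g\xi$ is written
as a combination of open terms of one depth $K$ and closed terms of depth less than $K$. The
coefficients and the letters $h_s$ do not depend on $\xi$.

Group the terms by their index sequence and, in the closed case, by $\lambda$. Different
groups are orthogonal, as one sees by cancelling common initial indices with \eqref{eq:iso}
and then using \eqref{eq:cut} or \eqref{eq:eig}. By \eqref{eq:iso} each group is the isometric
image of a tensor $\sum_lF_l\otimes\vartheta_l$, where $\vartheta$ is $e_j\xi$ or
$\xi_{j,\lambda}$ and the $F_l$ do not depend on $\xi$. Its squared norm is
$\Tr(\Gamma[\vartheta,\vartheta])$, where $\Gamma$ is the transpose of the Gram matrix of the
$F_l$.
\end{proof}

\section{Zeros of polynomials}\label{sec:zeros}

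\subsection{Finiteness}
\begin{proof}[Proof of Theorem~\ref{thm:zeros} (i)]
By a \emph{solution} we mean a vector $\eta_0$ in a representation of $\cT$ with $P\eta_0=0$.
We may assume that there is a nonzero one. Let $\Sigma$ be the set of suffixes of $P$ as in
Lemma~\ref{lem:suffix}. Choose a solution $\zeta_0$ for which
$N=\dim\lin\{w\zeta_0:w\in\Sigma\}$ is maximal, and choose $w_1=1,w_2,\dots,w_N\in\Sigma$ such
that $\zeta=(w_l\zeta_0)_l$ is a basis. For any solution $\eta_0$ put $\eta=(w_l\eta_0)_l$. By
maximality $\zeta\oplus\eta$ is a basis of the corresponding space for $\zeta_0\oplus\eta_0$, so
it is tight by Lemma~\ref{lem:suffix}.

After replacing $\zeta_0$ by such a direct sum finitely many times, we may assume that
$\ran B_i$ is the same for $\zeta\oplus\eta$ as for $\zeta$, for all $i$ and all $\eta_0$.
Comparing \eqref{eq:rec} for these two columns we see that they have the same matrices $Y_i$.
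Thus every $\eta$ satisfies \eqref{eq:rec} with fixed $Y_i$. The sets $\Lambda_i$ can also be
chosen independently of $\eta_0$. Otherwise a square summable direct sum of solutions would
involve infinitely many eigenvalues, although it is a solution itself.

By Lemma~\ref{lem:expand} the functionals $b\mapsto\langle b\eta_0,\eta_0\rangle$ on $\cA$ now
span a finite dimensional space. On the other hand, orthonormal vectors in pairwise
inequivalent irreducible representations define linearly independent states.
\end{proof}

\subsection{Uniqueness}
The remaining assertions rest on an automatic continuity property.

\begin{proposition}\label{prop:intertwine}
Assume Property $(D)$. Let $\pi$ and $\sigma$ be irreducible representations of $\cA$. Let
$\xi\in H_\pi^N$ be tight and let $\eta\in H_\sigma^N$ satisfy $I_i(\xi)\subseteq I_i(\eta)$ for
all $i$. Then $\eta=U\xi$ for a bounded intertwiner $U:H_\pi\to H_\sigma$.
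\end{proposition}

\begin{proof}
Embed $H_\pi$ and $H_\sigma$ into representations of $\cT$. If $\pi$ and $\sigma$ are equivalent,
then we identify them and use the same embedding twice.

\emph{Step 1: Normalization.} For small $s\in\C$ the column $\xi+s\eta$ is independent and
$I_i(\xi+s\eta)\supseteq I_i(\xi)$. By \eqref{eq:sum} the ranks agree, so
$I_i(\xi+s\eta)\subseteq\hat I_i(\xi)$. The map $g\mapsto g(\xi+s\eta)$ on the finite dimensional
space $\hat I_i(\xi)/I_i(\xi)$ is injective for $s=0$, hence for all small $s$. After
multiplying $\eta$ by a small constant we may therefore assume that $[\eta,\eta]\le[\xi,\xi]$
and that
\begin{equation}\label{eq:open}
 \text{$\xi+s\eta$ is tight and $I_i(\xi+s\eta)=I_i(\xi)$ whenever $|s|\le1$.}
\end{equation}
The column $\zeta=\xi\oplus\eta$ is tight, with the same relations as $\xi$. After a change of
basis it is orthonormal. From now on $G_i$, $Y_i$, $Z_i$ and $S$ refer to $\zeta$. Its core is
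$\bar\xi\oplus\bar\eta$, where $\bar\xi=S\xi$ and $\bar\eta=S\eta$. Both $\xi$ and $\eta$ satisfy
\eqref{eq:rec} with the data $Y_i$, $\Lambda_i$ of $\zeta$.

\emph{Step 2: The case $\bar\eta=0$.} Choose $\delta>0$ with $[\xi,\xi]\ge\delta$. The matrix
$[e_i\eta,e_i\eta]$ has norm at most $1-\delta$ and its range lies in $Z\cap\ran G_i=Z_i$. Thus
it is at most $(1-\delta)G_i$, and
\[
 [e_i\xi,e_i\xi]\ge\delta\,G_i\ge\delta\,[e_i\eta,e_i\eta].
\]
Next let $\lambda\in\Lambda_i$ and let $\ell$ be a scalar row with $\ell\xi_{i,\lambda}=0$. By
Lemma~\ref{lem:structure}~(ii) some scalar row agrees with $\ell$ on $Z_i$ and vanishes on
$K_i(\lambda)$. This row is $g(\lambda)$ for some $g\in\hat I_i$. Multiplying $g$ by a scalar
polynomial we can achieve that it vanishes at the other points of $\Lambda_i$. Since $gY_i=0$,
\eqref{eq:rec} gives $g\xi=\ell\xi_{i,\lambda}=0$. Hence $g\in I_i(\xi)$ and
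$\ell\eta_{i,\lambda}=g\eta=0$. This inclusion of kernels shows that
$[\eta_{i,\lambda},\eta_{i,\lambda}]$ is dominated by a multiple of
$[\xi_{i,\lambda},\xi_{i,\lambda}]$.

Lemma~\ref{lem:expand} now provides a constant $C$ with $\|g\eta\|\le C\|g\xi\|$ for all
$g\in(\cA^0)^N$. So $g\xi\mapsto g\eta$ extends to the required intertwiner. Note that this step
did not use \eqref{eq:open} or the inequality $[\eta,\eta]\le[\xi,\xi]$.

\emph{Step 3: The case $\bar\eta\ne0$.} By Lemma~\ref{lem:structure}~(iii) we can apply
Lemma~\ref{lem:core} to $\bar\xi\oplus\bar\eta$. It shows that every spectral projection $F$ of
$[\bar\xi,\bar\xi]$ commutes with all matrices $[b\bar\xi,\bar\xi]$, that is,
\[
 [bF\bar\xi,(1-F)\bar\xi]=0\qquad\text{for all }b\in\cA .
\]
Since $\bar\xi$ is independent and $\pi$ is irreducible, $F$ is $0$ or $1$. Thus
$[\bar\xi,\bar\xi]$ and $[\bar\eta,\bar\eta]=1-[\bar\xi,\bar\xi]$ are scalars, and \eqref{eq:cfree}
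yields $[b\bar\eta,\bar\eta]=\kappa[b\bar\xi,\bar\xi]$ for all $b\in\cA$, with $0<\kappa\le1$.
Therefore $g\bar\xi\mapsto g\bar\eta$ is a nonzero bounded intertwiner. By Schur's lemma
$\sigma=\pi$ and $\bar\eta=c\bar\xi$ with $|c|\le1$. Put
\[
 \xi'=\frac{\xi+\bar c\,\eta}{\sqrt{1+|c|^2}},\qquad
 \eta'=\frac{\eta-c\,\xi}{\sqrt{1+|c|^2}} .
\]
The column $\xi'\oplus\eta'$ is the image of $\zeta$ under a unitary commuting with $\cT$, so it
has the same matrices $G_i$, $Y_i$ and $S$. By \eqref{eq:open}, $\xi'$ is tight and
$I_i(\xi')\subseteq I_i(\eta')$. Moreover $S\eta'=0$. Step 2 and Schur's lemma show that $\eta'$
is a scalar multiple of $\xi'$. As $S\xi'\ne0$, this forces $\eta'=0$, i.e., $\eta=c\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros} (ii) and (iii)]
(ii) Let $\xi_0$ and $\eta_0$ be the GNS vectors of two zeros with the same minimal polynomial.
By Lemma~\ref{lem:suffix} there are words $w_1=1,w_2,\dots,w_N$ such that $\xi=(w_l\xi_0)_l$ is
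tight. The column $\eta=(w_l\eta_0)_l$ satisfies the same relations, so $\eta_0=U\xi_0$ for an
intertwiner $U$. By Schur's lemma $U^*U$ is a scalar, and the two states coincide.

(iii) Suppose that $\pi$ is irreducible and $\dim\ker\pi(P(a))\ge2$. The lines in this kernel
define uncountably many distinct zeros. By (ii) their minimal polynomials are pairwise
non-proportional right factors of $P$, which contradicts Lemma~\ref{lem:countable}. So all
kernels have dimension at most one. Hence the zeros are pairwise inequivalent and their number
is
\[
 z(P)=\sum_\pi\dim\ker\pi(P(a)),
\]
which is finite by (i). If $P$ is irreducible, then it is the minimal polynomial of each of its
zeros, and $z(P)\le1$ by (ii). Finally $z(PQ)\le z(P)+z(Q)$, because the dimension of the kernel
is subadditive under products.
\end{proof}

\section{Conditional expectations and linearizations}\label{sec:appl}
In this section $\cR$ is the free algebra.

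\subsection{Conditional expectations}
\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $x\in\spec p\setminus\mathcal C(P)$. The states vanishing on $(p-x)^2$ form a nonempty
compact face of the state space, and its extreme points are the zeros of $P-x$. By
Theorem~\ref{thm:zeros} and the Krein--Milman theorem it consists of one pure state $\varphi_x$.
For $x\ne x'$ the states $\varphi_x$ and $\varphi_{x'}$ are distinct zeros of $(P-x)(P-x')$, hence
inequivalent. By compactness, for any sequence of states
\begin{equation}\label{eq:conv}
 \omega_k((p-x)^2)\to0\quad\text{implies}\quad\omega_k\to\varphi_x\ \text{ weak}^* .
\end{equation}

(i) Continuity follows from \eqref{eq:conv} with $\omega_k=\varphi_{x_k}$, $x_k\to x$. Write
$\E_p[b]=h(p)$ and let $q_\varepsilon$ be the spectral projection of $p$ for the interval
$[x-\varepsilon,x+\varepsilon]$. The $\mu_p$-average of $h$ over this interval is
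$\varphi(bq_\varepsilon)/\varphi(q_\varepsilon)$. As a function of $b$ this is a state, and it
tends to $\varphi_x$ as $\varepsilon\to0$ by \eqref{eq:conv}. The differentiation theorem for
$\mu_p$ gives $h=h_b$ almost everywhere outside $\mathcal C(P)$. This finite set has measure zero
by Remark~\ref{rem:inj}.

(ii) Every pointwise limit of the functionals $Q\mapsto\langle Q(A^{(k)})\psi_k,\psi_k\rangle$
along a subsequence is unital and bounded by $\|Q(a)\|$. It therefore defines a state of $\cA$.
This state vanishes on $(p-x)^2$, so it is $\varphi_x$.
\end{proof}

\subsection{Rational functions}
For relations of degree one, Proposition~\ref{prop:ann} takes the form of an isoperimetric
inequality.

\begin{corollary}\label{cor:expand}
If $\eta\in H^d$ is independent, then the rows of degree at most one in $\Ann(\eta)$ form a
vector space of dimension at most $d$. Equivalently, every finite dimensional subspace $V$ of a
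representation of $\cA$ satisfies
\[
 \dim(V+a_1V+\dots+a_nV)\ge n\dim V .
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:ann} we can choose at most $d$ generators of $\Ann(\eta)$ as in
Lemma~\ref{lem:weak}. None of them is constant, because $\eta$ is independent. So every relation
of degree at most one is a scalar combination of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rat}]
We claim that the equations $L\xi=0$, $u^t\xi=0$ have no nonzero solution $\xi\in H^m$ in any
representation. Otherwise write $\xi=W\eta$, where $\eta\in H^d$ is independent, $d\ge1$, and $W$
is an injective scalar matrix. Then $u^tW=0$ and the rows of $LW$ annihilate $\eta$. By
Corollary~\ref{cor:expand} we have $LW=W'L'$ with a scalar $m\times d$ matrix $W'$ and a
$d\times d$ pencil $L'$. Since $L(a)W$ is injective on $L^2(\cA,\varphi)^d$, the matrix $W'$ is
nonzero and $L'(a)$ is injective, hence invertible over the affiliated operators. But then
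\[
 u^tL(a)^{-1}W'=u^tW\,L'(a)^{-1}=0,
\]
which contradicts minimality.

The claim implies that $L(a)^*L(a)+\bar uu^t$ is invertible in $M_m(\cA)$. Hence
$\alpha_1L(a)+\beta u^t=1$ for some matrices $\alpha_1,\beta$ over $\cA$. The same argument for the
adjoint pencil in the variables $a_i^*$ gives $L(a)\alpha_2+v\gamma=1$. Therefore
\[
 L(a)^{-1}=\alpha_1+\beta u^tL(a)^{-1}=\alpha_1+\beta u^t\alpha_2+\beta\,r\,\gamma .
\]
If $r$ is bounded, then so is $L(a)^{-1}$, and a bounded inverse lies in $M_m(\cA)$. The converse
is clear.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Anti-commutators, Lie polynomials and symmetric polynomials}
Let the variables be semicircular or arcsine, and let $P$ be one of the polynomials
\[
 X_1X_2+X_2X_1,\qquad \sigma X_1+i(X_1X_2-X_2X_1)\ \ (\sigma\in\mathbb R),\qquad
 \sum_{\tau\in S_3}X_{\tau(1)}X_{\tau(2)}X_{\tau(3)}
\]
from \cite[Sections~7.2--7.4]{LS}. A factorization of $P-x$ would give the homogeneous part of top
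degree a linear factor on the left or on the right. The cofactors of the different variables on
that side would then be proportional, which they are not. Thus $\mathcal C(P)=\emptyset$. By
Theorem~\ref{thm:cond} every pure state of $C^*(1,p)$ has a unique extension to a state of $\cA$,
which is the extension property of \cite{ABG}, and $\E_p$ maps $\cA$ onto $C^*(1,p)$.

\subsection{A rational function}
Let $a_1,a_2$ be selfadjoint and $\ell=1-sa_1-ta_2$ with real $s$ and $t\ne0$. The function
$r=a_1\ell^{-1}a_1$ is considered in \cite[Section~7.5]{LS} for small coefficients. One might hope
that the factors $a_1$ can compensate for a singularity of $\ell^{-1}$. However, $X_1$ and
$1-sX_1-tX_2$ have no common right factor, so $b\ell+ca_1=1$ for some $b,c\in\cA$. Using this
identity and its adjoint we obtain
\[
 \ell^{-1}=b+ca_1b^*+c\,r\,c^* .
\]
Hence $r$ is bounded if and only if $\ell$ is invertible.

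\subsection{The role of the hypotheses}\label{ssec:thin}
Atoms cannot be admitted without restriction. Two free projections of trace $1/3$ have a common
kernel, so the conclusion of Theorem~\ref{thm:corona}~(ii) fails for $X_1,X_2$.

To see the role of Property $(D)$, let $a_1,a_2$ both have density $3t^2$ on $[0,1]$. The function
$\psi(t)=2/(3t)$ has mean one, and $h=\psi-1$ satisfies $\|h\|_2^2=1/3$. Take a unit vector
$\vartheta$ with $a_1\vartheta=0$ in some representation of $\cT$. It lies in $e_1H$ by
\eqref{eq:eig}, and the series
\[
 \xi=\vartheta+h(a_2)\vartheta+h(a_1)h(a_2)\vartheta+h(a_2)h(a_1)h(a_2)\vartheta+\dotsb
\]
converges by \eqref{eq:iso}. Its terms lie alternately in $e_1H$ and $e_2H$, and
\[
 \xi=\psi(a_2)\,e_1\xi=\vartheta+\psi(a_1)\,e_2\xi .
\]
Consequently $(a_1+a_2)\xi=\frac23\xi$. In the state defined by $\xi$ the distribution of $a_1$ has
an atom and that of $a_2$ has none. Exchanging the variables gives a different state with the same
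eigenvalue. By the Krein--Milman theorem the irreducible polynomial $X_1+X_2-\frac23$ has at least
two zeros, and they have the same minimal polynomial.

\appendix
\section{Factors and relations in free algebras}\label{app}

The first lemma is a weak form of known finiteness results for factorizations \cite{Cohn,BHL}. The
geometric argument is in the spirit of \cite{BHL}.

\begin{lemma}\label{lem:countable}
For both choices of $\cR$, a nonzero $P\in\cR$ has at most countably many right factors up to scalar
multiples.
\end{lemma}

\begin{proof}
Fix a total order on $\F_n$ which is invariant under multiplication on both sides. The largest word
of a product is then the product of the largest words of the factors. For finite sets $\Sigma,\Sigma'$
of words consider the projective variety
\[
 \bigl\{([Q],[Q'])\in\mathbb P(\C\Sigma)\times\mathbb P(\C\Sigma'):QQ'\in\C P\bigr\}.
\]
On an irreducible component let $w$ and $w'$ be the largest words whose coefficients in $Q$ and $Q'$,
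respectively, do not vanish identically. At a generic point we see that $ww'$ is the largest word of
$P$. At every point $QQ'$ is a nonzero multiple of $P$, and the coefficient of $ww'$ in $QQ'$ is the
product of these two coefficients. So they vanish nowhere. The component is thus both projective and
affine, i.e., it is a point. Hence the variety is finite, and there are countably many pairs
$\Sigma,\Sigma'$.
\end{proof}

The second lemma is Cohn's weak algorithm \cite{Cohn}. The degree of a row is the largest degree of
its entries.

\begin{lemma}\label{lem:weak}
Let $\cR$ be the free algebra and let $J\subseteq\cR^d$ be generated by $k$ rows. Then $J$ has a system
of at most $k$ nonzero generators $g_j$ such that
$\deg\sum_jQ_jg_j=\max_j(\deg Q_j+\deg g_j)$ for all $Q_j\in\cR$.
\end{lemma}

\begin{proof}
Choose at most $k$ nonzero generators with $\sum_j(1+\deg g_j)$ minimal. If the formula fails, then the
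homogeneous parts of top degree satisfy $\sum_j\bar Q_j\bar g_j=0$, where we sum over the indices
attaining the maximum. Among these pick $l$ with $\deg Q_l$ minimal, and pick a word $w$ occurring in
$\bar Q_l$. Let $L_w$ be the linear map which deletes the prefix $w$ and annihilates the words without
this prefix. Then $\sum_j(L_w\bar Q_j)\bar g_j=0$, and $L_w\bar Q_l$ is a nonzero scalar. So $g_l$ can be
replaced by $\sum_j(L_w\bar Q_j)g_j$, which is zero or has smaller degree. This contradicts minimality.
\end{proof}

\end{document}
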